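# How Many States Does Finite Approximation of a Continuous-State Markov Chain Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of a Markov chain on $[0,1]$ can be computed from a proxy chain with $N$ states. Li and Mehrotra showed, under regularity conditions, that the supremum-norm error is $O(1/N)$ when the transition distribution function is Lipschitz, and that this is optimal among discrete distributions up to a constant multiplier. This paper determines how large that multiplier is and whether another method can avoid it. We take the worst case over kernels with Lipschitz constant $L\ge400$ and mixing time at most $T\ge2$. For $\epsilon\le10^{-4}$, the number of states needed for error $\epsilon$ is
$$\Big[\frac1\epsilon\binom{L+\lceil T\log(1/\epsilon)\rceil}{L}\Big]^{\Theta(1)}.$$
For large $L$, the best constant in the $1/N$ rate is $\exp\Theta(L^2+L\log T)$. The uniform grid attains both upper bounds. Both lower bounds hold for every deterministic method that reads $N$ adaptively chosen rows of the kernel. At fixed accuracy and $L=T$, such methods need $2^{\Theta(T)}$ rows, whereas simulation needs $O(T)$. Randomized methods can improve the Monte Carlo exponent, but only with a constant at least exponential in $L$.

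**Key words:** stationary distribution, finite approximation, lower bound, mixing time.

## 1. Introduction.

The steady state of a Markov chain (MC) on $\Omega=[0,1]$ is described by the balance equations
$$p(x)=\int_\Omega\kappa(x,u)\,dp(u),\qquad x\in\Omega. \tag{P}$$
Here $p$ is the stationary distribution function, and $\kappa(x,u)=P(u,[0,x])$ is the probability of moving from $u$ into $[0,x]$.

Li and Mehrotra [14] solve (P) numerically by restricting the MC to $N$ states. For a Lipschitz kernel satisfying their regularity conditions, they prove an error of order $1/N$. They also show that no discrete distribution with $N$ jumps does better by more than a constant multiplier, provided $p$ is continuous and strictly increasing on some interval [14, Theorem 4]. In comparison, Markov chain Monte Carlo (MCMC) converges at the rate $N^{-1/2}$.

For discrete approximations the exponent is therefore settled, and any improvement must come from the multiplier. In [14] it is bounded by a compactness argument, which gives no estimate of its size. A linear program certifies the error once the proxy chain is built, but it does not tell us in advance how many states will suffice. Since the state is one-dimensional, one might hope for a polynomial in the Lipschitz constant $L$, the mixing time $T$ and $1/\epsilon$. We show that this is impossible, and we find the correct dependence up to constants in the exponent.

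### 1.1. Contributions and Techniques.

All bounds are worst-case over the class of kernels defined in Section 2, with $L\ge400$ and $T\ge2$. Cost is the number of rows $\kappa(\cdot,u)$ that a method reads.

**The Number of States.** For $\epsilon\le10^{-4}$ and $t=\lceil T\log(1/\epsilon)\rceil$, the deterministic cost of error $\epsilon$ lies between two fixed powers of $\epsilon^{-1}\binom{L+t}{L}$ (Theorem 3). At fixed accuracy, it is polynomial in either of $L$ and $T$ when the other is bounded, and exponential when they grow together. Adaptive states and higher-order interpolation are subject to the same lower bound.

**The Constant in Each Rate.** For $s\in(0,1]$, $s\ne1/2$, and large $L$, the best constant in the rate $N^{-s}$ is $\exp\Theta(L^{2s}+L\log T)$ (Theorem 4). In particular, there is a single MC that meets the hypotheses of [14] and regenerates with probability at least $1/2$ at every step, yet its uniform-grid error is eventually at least $e^{cL^2}/N$.

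**Randomized Methods.** For $s\in(0,1)$, $s\ne1/2$, and large $L$, the best constant in the randomized rate $N^{-1/2-s}$ is also $\exp\Theta(L^{2s}+L\log T)$ (Theorem 5). The cost of plain simulation does not depend on $L$.

**Ladder Chains and a Hilbert–Schmidt Estimate.** Our hard MCs store a sign in a fine oscillation of the state's distribution and copy it to coarser and coarser oscillations. Arranging the copies along a de Bruijn word fits order $L^2$ stages into one $L$-Lipschitz kernel. The upper bounds rest on an estimate in the other direction. On measures with the Sobolev norm of order $-s$, $s\neq 1/2$, the transition operator has squared Hilbert–Schmidt norm $O(L+L^{2s})$. This estimate uses the positivity of the kernel, and it is stronger than the bound $O(L^{1+s})$ given by interpolation.

### 1.2. Related Literature.

**Finite Approximation and Perturbation Bounds.** The closest work is [14], which builds on the operator theory in [15]. When a perturbation is small in a metric in which the MC contracts, the error is at most of the order of the perturbation times the contraction time; see [17] and the survey [18]. For maps with additive noise of bounded variation, Pacifico, Liberalquino and Nisoli [16] obtain certified first-order bounds from the smoothing effect of the noise. In our setting the MC contracts in total variation, while rounding is small only in the supremum norm.

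The usual tool for two different norms is the argument of Keller and Liverani [12], applied to finite approximation by Hervé and Ledoux [11]. Here it would balance $L^t/N$ against $2^{-t/T}$, which gives $L^{O(T\log(1/\epsilon))}$ states. Theorem 3 improves this when $T\log(1/\epsilon)$ is comparable to or larger than $L$, and it supplies the lower bound.

**Complexity Bounds.** Chow and Tsitsiklis [5] give tight bounds for dynamic programming with Lipschitz transition *densities*. Heinrich and Mathé [10] find the optimal Monte Carlo order for functionals of solutions of smooth Fredholm equations. Those results treat the regularity constants as fixed. Braverman, Rojas and Schneider [3] study the memory needed to compute invariant measures under Gaussian noise. We know of no earlier matching bounds in $L$ and $T$ for Lipschitz transition distribution functions.

**Borrowed Tools.** We use Carleman's resolvent inequality [4, 8], Lipschitz truncation in the manner of F. Riesz's rising sun lemma, de Bruijn words [6], and stratified resampling [13]. See [2] for other resolvent bounds of Carleman type. Hiding bumps between queried points, with random signs against randomized methods, is Bakhvalov's technique [1].

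### 1.3. Organization.

Section 2 defines the kernels and methods. Section 3 bounds the error by the residual in (P). Section 4 constructs the ladder chains. Section 5 combines the two for deterministic methods, and Section 6 treats randomized methods. Section 7 concludes. The cited results used in the proofs are stated in Appendix A.

## 2. Preliminaries.

Throughout, $L\ge400$, $T\ge2$ and $N\ge2$ are integers. The letters $c,C$ denote positive absolute constants, and a subscript $s$ allows dependence on $s$. Logarithms are natural unless a base is shown.

### 2.1. A Class of Kernels.

Let $\mathcal M(L,T)$ be the set of Markov kernels on $\Omega$ satisfying the following two conditions.

**Condition 1 (Lipschitz Kernel).** $|\kappa(x,u)-\kappa(x',u')|\le L(|x-x'|+|u-u'|)$ on $\Omega^2$.

**Condition 2 (Mixing Time).** $|P^T(u,A)-P^T(u',A)|\le1/2$ for all $u,u'\in\Omega$ and all Borel sets $A$.

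Each row thus consists of a possible atom at $0$ and a density bounded by $L$. By Condition 2, $t$ transitions multiply the total variation of a signed measure of mass zero by at most $2^{-\lfloor t/T\rfloor}$. Hence (P) has a unique probability solution $p$.

For the distribution function $f$ of a finite signed measure on $\Omega$, and for $g\in L^2(\Omega)$, define
$$\mathcal Lf(x)=\int_\Omega\kappa(x,u)\,df(u),\qquad \mathcal Kg(x)=-\int_0^1\partial_u\kappa(x,u)\,g(u)\,du .$$
Integration by parts gives $\mathcal Lf=\mathcal Kf$ whenever $f(1)=0$. Moreover, $\mathcal Kg(1)=0$ and
$$\|\mathcal Kg\|_\infty\le L\|g\|_{L^2}. \tag{1}$$

### 2.2. Methods and Their Errors.

**Approximation 1 (Uniform Grid, [14]).** Let $h=1/(N-1)$. The proxy MC lives on $\{0,h,\dots,1\}$. It makes a transition of the original MC and rounds the result up to the grid. Let $p^{(N)}$ be any of its stationary distribution functions.

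Since $p^{(N)}(x)=\mathcal Lp^{(N)}(h\lfloor x/h\rfloor)$, the residual in (P) satisfies
$$\|p^{(N)}-\mathcal Lp^{(N)}\|_\infty\le 2L/N. \tag{2}$$
Let $e^{\rm FA}_N$ be the supremum of $\|p^{(N)}-p\|_\infty$ over $\mathcal M(L,T)$ and over all choices of $p^{(N)}$.

**Definition 1 (Row Method).** An $N$-row method knows $L$ and $T$. It chooses at most $N$ states $u$, one after another, and receives the entire function $\kappa(\cdot,u)$ for each. Choices may depend on earlier answers, and computation is free. It outputs a bounded Borel function $\hat p$.

Let $e_N^{\rm det}$ be the infimum of $\sup_{\mathcal M(L,T)}\|\hat p-p\|_\infty$ over deterministic $N$-row methods. Let $e_N^{\rm ran}$ be the same quantity for randomized methods, with the error replaced by its expectation. Then $e_N^{\rm ran}\le e_N^{\rm det}\le e_N^{\rm FA}$. The method of [14] is a row method for any choice of states, and so is simulation.

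### 2.3. A Scale of Hilbert Spaces.

Put $\omega_j=\pi(j-\frac12)$ for $j\ge1$. The functions $\phi_j(x)=\sqrt2\cos\omega_jx$ form an orthonormal basis of $L^2(\Omega)$, as do the functions $\sigma_j(x)=\sqrt2\sin\omega_jx$. For $s\in[0,1]$, let $\mathbf H_s$ be the complex Hilbert space with norm
$$\|f\|_{(s)}^2=\sum_j\omega_j^{2(1-s)}|\langle f,\phi_j\rangle|^2 .$$
We use the same symbol for the operator norm on $\mathbf H_s$. We have $\mathbf H_1=L^2$. The space $\mathbf H_0$ consists of the absolutely continuous $f$ with $f(1)=0$ and $f'\in L^2$, and $\|f\|_{(0)}=\|f'\|_{L^2}$. By $\omega_j>1$ and Hölder's inequality,
$$\|f\|_{L^2}\le\|f\|_{(s)}\le\|f\|_{L^2}^{s}\,\|f\|_{(0)}^{1-s}. \tag{3}$$

Finally, set
$$G_s=L\sum_{i=0}^{\lfloor\log_2L\rfloor}2^{(2s-1)i}.$$
Then $G_s\le C_s(L+L^{2s})$ for $s\ne1/2$, and $G_{1/2}\le CL\log L$. We also have $G_s\ge\max\{L,L^{2s}/2\}$.

## 3. Errors of Finite Approximation.

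This section proves the following stability bounds.

**Theorem 1 (Errors from Residuals).** *Let $\kappa\in\mathcal M(L,T)$, let $p'$ be any probability distribution function on $\Omega$, and put $\delta=\|p'-\mathcal Lp'\|_\infty$.*

*(i) For every integer $t\ge1$,*
$$\|p'-p\|_\infty\le2^{-\lfloor t/T\rfloor}+\binom{L+t}{L}^{67}\delta^{1/4}.$$

*(ii) For every $s\in(0,1]$,*
$$\|p'-p\|_\infty\le\exp\big(C(G_s+L\log T)\big)\,\delta^s.$$

One transition can enlarge a supremum-norm error by a factor of order $L$. Part (i) says that this growth cannot continue: after weakening $\delta$ to $\delta^{1/4}$, the loss over $t$ transitions is a polynomial in $t$ of degree $O(L)$.

The proof has three steps. We bound the Hilbert–Schmidt norm of $\mathcal K$ on $\mathbf H_s$ (Subsection 3.1), deduce bounds on its powers (Subsection 3.2), and sum the propagated residuals (Subsection 3.3).

### 3.1. Hilbert–Schmidt Bounds.

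Write $K_{ij}=\langle\mathcal K\phi_j,\phi_i\rangle$ and $r_{ij}=\omega_j/\omega_i$. In the orthonormal basis $\{\omega_j^{s-1}\phi_j\}$ of $\mathbf H_s$, the operator $\mathcal K$ has the matrix $A_s=(r_{ij}^{s-1}K_{ij})$.

**Lemma 1 (Endpoint Bounds).** *If a Markov kernel is $L$-Lipschitz in $u$ and $\Lambda$-Lipschitz in $x$, then $\sum K_{ij}^2\le L^2$ and $\sum r_{ij}^{-2}K_{ij}^2\le2\Lambda$.*

*Proof.* By Parseval's identity, $\sum K_{ij}^2=\iint(\partial_u\kappa)^2\le L^2$.

Put $\tilde\kappa(x,u)=\kappa(x,u)-\kappa(x,0)$. We integrate by parts once in $u$ and once in $x$. The boundary terms vanish because $\tilde\kappa(x,0)=\tilde\kappa(1,u)=\phi_j(1)=\sigma_i(0)=0$. This gives
$$K_{ij}=r_{ij}\iint\partial_x\tilde\kappa(x,u)\,\sigma_i(x)\sigma_j(u)\,dx\,du .$$
For each $u$, the function $\partial_x\tilde\kappa(\cdot,u)$ is a difference of two subprobability densities bounded by $\Lambda$. Its absolute value is therefore at most $\Lambda$, and its $L^1$ norm is at most $2$. Parseval's identity gives the second bound. ∎

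**Lemma 2 (Intermediate Bounds).** *Under Condition 1,*
$$\sum_{r_{ij}\le r}K_{ij}^2\le12Lr\qquad(r\ge1). \tag{4}$$
*Consequently, $\|A_s\|_{\rm HS}^2\le28\,G_s$ for all $s\in[0,1]$.*

*Proof.* Put $\Lambda=L/r$ and
$$\kappa_1(x,u)=\max_{y\in\Omega}\big[\kappa(y,u)-\Lambda|y-x|\big].$$
This function is $\Lambda$-Lipschitz in $x$ and $L$-Lipschitz in $u$, and $\kappa\le\kappa_1\le1$. Since $\kappa(\cdot,u)$ is nondecreasing, the maximum may be restricted to $y\ge x$. Replacing $y$ by $\max\{y,x'\}$ then shows that $\kappa_1(x',u)\ge\kappa_1(x,u)$ for $x'>x$. Thus $\kappa_1$ is a Markov kernel, and Lemma 1 applies to it.

Consider the relatively open set $O=\{\kappa_1>\kappa\}$. If $(x,u)\in O$, the maximum in
$$\kappa_1(x,u)-\Lambda x=\max_{y\ge x}[\kappa(y,u)-\Lambda y]$$
is not attained at $y=x$, so it is locally constant in $x$. Hence $\partial_x\kappa_1=\Lambda$ on $O$. Each row of $\kappa_1$ increases by at most $1$, so $O$ has area at most $1/\Lambda$.

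Off $O$, the nonnegative function $\kappa_1-\kappa$ is at its minimum, so its $u$-derivative vanishes almost everywhere there. Therefore $\iint(\partial_u\kappa-\partial_u\kappa_1)^2\le4L^2/\Lambda$. We apply Lemma 1 to $\kappa_1$ and Parseval's identity to the difference, and obtain
$$\Big(\sum_{r_{ij}\le r}K_{ij}^2\Big)^{1/2}\le r\sqrt{2\Lambda}+\frac{2L}{\sqrt\Lambda}=(2+\sqrt2)\sqrt{Lr}.$$
This proves (4).

Now split $\|A_s\|_{\rm HS}^2=\sum r_{ij}^{2s-2}K_{ij}^2$ according to the size of $r_{ij}$.

- The terms with $r_{ij}\le1$ contribute at most $2L$, by Lemma 1.
- For $0\le q\le\lfloor\log_2L\rfloor$, the terms with $2^q<r_{ij}\le2^{q+1}$ contribute at most $24L\,2^{(2s-1)q}$, by (4).
- The remaining terms have $r_{ij}>L$ and contribute at most $L^{2s}$, by Lemma 1.

The total is at most $28G_s$. ∎

### 3.2. Powers of the Transition Operator.

**Lemma 3 (Power Bounds).** *For $\kappa\in\mathcal M(L,T)$, every integer $t\ge1$ and every $s\in[0,1]$,*
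$$\|\mathcal K^j\|_{(1/4)}\le2\binom{L+t}{L}^{63}\qquad(0\le j\le t), \tag{5}$$
$$\Sigma_s:=\sum_{j\ge0}\|\mathcal K^j\|_{(s)}\le\exp\big(C(G_s+L\log T)\big). \tag{6}$$

*Proof.* The regularized determinant $D(z)=\det_2(I-zA_s)$ does not depend on $s$. Indeed, the leading finite sections of $A_s$ and $A_0$ are similar through a diagonal matrix. They converge to $A_s$ and $A_0$ in Hilbert–Schmidt norm, and $\det_2$ is continuous in that norm (Theorem A.1). Hence
$$D(z)=\prod_i(1-z\lambda_i)e^{z\lambda_i},$$
where the $\lambda_i$ are the nonzero eigenvalues of $\mathcal K$ on $\mathbf H_0$.

An eigenfunction in $\mathbf H_0$ is the distribution function of a complex measure of mass zero. Applying Condition 2 to its real and imaginary parts gives $|\lambda_i|\le2^{-1/T}$. Lemma 1 and Theorem A.1 give $\sum|\lambda_i|^2\le2L$.

For $|w|\le\theta<1$, the power series of the logarithm yields
$$-\log|(1-w)e^w|\le|w|^2\Big(\frac12+\log\frac1{1-\theta}\Big).$$
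Suppose $R>0$ and $2^{-1/T}R\le\theta<1$. The last inequality bounds $|D(z)|$ from below on the disc $|z|\le R$, so $(I-zA_s)^{-1}$ is analytic there. Carleman's inequality, Lemma 2 and Cauchy's coefficient estimate now give
$$\|\mathcal K^j\|_{(s)}\le R^{-j}\exp\Big[\frac12+R^2\Big(15G_s+2L\log\frac1{1-\theta}\Big)\Big]. \tag{7}$$

For (5), take $R=\theta=t/(L+t)$. We have $G_{1/4}\le4L$ and $R^2\le\theta\le\log\frac1{1-\theta}=\log(1+t/L)$. For $j\le t$, the right side of (7) is thus at most
$$2\,(1+L/t)^t(1+t/L)^{62L}.$$
Both $(1+L/t)^t$ and $(1+t/L)^L$ are at most $\binom{L+t}{L}$.

For (6), take $R=2^{1/(2T)}$ and $\theta=1/R$. Then $1-\theta\ge1/(4T)$, and we sum (7) over $j$. ∎

### 3.3. Propagation of the Residual.

*Proof of Theorem 1.* Put $f=p'-p$ and $g=p'-\mathcal Lp'$. Then $f=g+\mathcal Kf$, so
$$f=\sum_{j<t}\mathcal K^jg+\mathcal K^tf,\qquad\|\mathcal K^tf\|_\infty\le2^{-\lfloor t/T\rfloor}.$$
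The function $\mathcal Kg=\mathcal Lp'-\mathcal L^2p'$ vanishes at $1$ and is a difference of two nondecreasing $L$-Lipschitz functions. Hence $\|\mathcal Kg\|_{(0)}\le L$. Also $\|\mathcal Kg\|_\infty\le L\delta$, so (3) gives $\|\mathcal Kg\|_{(s)}\le L\delta^s$. By (1),
$$\|\mathcal K^jg\|_\infty\le L^2\delta^s\|\mathcal K^{j-2}\|_{(s)}\qquad(j\ge2).$$
Since $\delta\le1$, we conclude that
$$\|f\|_\infty\le2^{-\lfloor t/T\rfloor}+3L^2\delta^s\sum_{j<t}\|\mathcal K^j\|_{(s)}.$$
Part (i) follows from (5) and $6L^2t\le\binom{L+t}{L}^4$. Part (ii) follows from (6) as $t\to\infty$. ∎

## 4. A Family of Hard Chains.

**Definition 2 (Ladder).** A ladder for $(L,T)$ consists of a word $v_1,\dots,v_m$ over $\{1,\dots,n\}$ with $m\ge1$, a positive multiple $B$ of $4$, and numbers $\alpha\ge0$ and $\beta>0$. We set $v_{m+1}=n+1$ and require:

1. the ordered pairs $(v_j,v_{j+1})$, $1\le j\le m$, are distinct;
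2. $d(\alpha+\beta)\le1-1/T$, where $d$ is the largest number of occurrences of a letter;
3. $100\,n\max\{1,\beta B\}\le L$.

We write $\gamma=\beta/(1-\alpha)$.

**Theorem 2 (Lower Bounds from a Ladder).** *Given a ladder for $(L,T)$, put $\eta=\min\{1,B^m/N\}$. Then:*

*(i) $e_N^{\rm det}\ge\gamma^m\eta/128$;*

*(ii) $e_N^{\rm ran}\ge\gamma^m\eta/(256\sqrt N)$;*

*(iii) some fixed $\kappa\in\mathcal M(L,T)$ satisfies $\liminf_{N\to\infty}N\|p^{(N)}-p\|_\infty\ge(\gamma B)^m$.*

Each of the $m$ stages passes on a fraction $\gamma$ of a signal and makes its wavelength $B$ times longer. The signal shrinks in total variation, as mixing requires. Its size in the supremum norm, however, is multiplied by $\gamma B$.

We build the kernels in Subsection 4.1, solve their Poisson equation in Subsection 4.2, and prove the theorem in Subsection 4.3.

### 4.1. Construction of the Kernels.

**Blocks.** Let $\ell=1/(3(n+2))$. For $v=0,\dots,n+1$, define
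$$I_v=[(3v+1)\ell,(3v+2)\ell],\qquad\chi_v(u)=\big(1-\operatorname{dist}(u,I_v)/\ell\big)_+ .$$
At most one $\chi_v$ is positive at any point, and all of them vanish at $0$. Let $U_v$ be the uniform law on $I_v$, and put $\nu=\frac12\delta_0+\frac12U_0$.

**Waves.** For a positive integer $k$, call a bounded function a *$k$-wave* if it is supported on one block and, within that block, changes sign almost everywhere under a shift by $\ell/(2k)$. A wave has integral zero. If $k'/k$ is an even integer, the product of a $k$-wave and a $k'$-wave is again a $k$-wave, so the two are orthogonal.

Define $a$ by $a(y)=\min\{8y,\,1,\,4-8y\}$ on $[0,\frac12]$ and $a(y+\frac12)=-a(y)$. Let $b=2a\,\mathbf 1\{|a|=1\}$. For $j=1,\dots,m+1$, put $k_j=B^{m+1-j}$. For $x\in I_{v_j}$, set
$$a_j(x)=a(y),\qquad b_j(x)=b(y)/\ell,\qquad\text{where } y=k_j(x-\min I_{v_j})/\ell .$$
Both functions are zero off $I_{v_j}$. The function $a_j$ is continuous, and
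$$|a_j'|\le\frac{8k_j}\ell,\qquad|b_j|\le\frac2\ell,\qquad\int|b_j|=1,\qquad\Big|\int_0^xb_j\Big|\le\frac{\mathbf 1\{x\in I_{v_j}\}}{2k_j}. \tag{8}$$

The functions $a_j,a_j',b_j$ are $k_j$-waves, and $|b_j|-\ell^{-1}\mathbf 1_{I_{v_j}}$ is a $2k_j$-wave. Also $\int a_jb_j=1$, and $a_j'b_j=0$ almost everywhere. Because $4$ divides $B$, it follows that for all $i,j$,
$$\int a_ib_j=\mathbf 1\{i=j\},\qquad\int a_i|b_j|=\int a_i'b_j=\int a_i'|b_j|=0. \tag{9}$$

**Transitions.** For $i\le m$, let $M_{ii}=\alpha$ and $M_{i,i+1}=\beta$. Let $M_{m+1,m+1}=1-1/T$, and let all other entries be zero. Choose

- a $k_1$-wave $w$ on $I_{v_1}$ with $|w|\le1/(2\ell)$, and
- a $(4k_1/\ell)$-Lipschitz function $\psi$ with $|\psi|\le\chi_0$.

Define
$$
\begin{aligned}
P(u,dx)={}&\rho(u)\,\nu(dx)+\tfrac12\chi_0(u)\,U_{v_1}(dx)+\psi(u)w(x)\,dx\\
&+\sum_{i,j}M_{ij}\big[\chi_{v_i}(u)|b_j(x)|+a_i(u)b_j(x)\big]dx,
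\end{aligned}\tag{10}
$$
where $\rho=1-\frac12\chi_0-\sum_{i,j}M_{ij}\chi_{v_i}$.

**Lemma 4 (Admissibility).** *Formula (10) defines a kernel in $\mathcal M(L,T)$, and $P(u,\cdot)\ge\nu/T$ for every $u$.*

*Proof.* Requirement 2 and $T\ge2$ give $\rho\ge1/T$. The second and third terms of (10) have a nonnegative sum, and each bracket is nonnegative. The total mass is $1$. Thus $P$ is a Markov kernel with $P(u,\cdot)\ge\nu/T$, and Condition 2 follows from $(1-1/T)^T\le1/2$.

Each row is a mixture of laws whose densities on $(0,1]$ are at most $4/\ell$. Since $4/\ell\le36n\le L$, the kernel is $L$-Lipschitz in $x$.

We bound $|\partial_u\kappa(x,u)|$ in four parts.

- The terms without $\psi$ or $a_i$ have the form $F(x)+\sum_v\chi_v(u)[F_v(x)-F(x)]$, with probability distribution functions $F$ and $F_v$. They contribute at most $1/\ell$.
- Since $|\int_0^xw|\le1/(4k_1)$, the term with $\psi$ contributes at most $1/\ell$.
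- By (8) and requirement 2, the terms $M_{ii}a_ib_i$ together contribute at most $4/\ell$.
- The term $\beta a_ib_{i+1}$ contributes at most $4\beta B/\ell$, and only when $(u,x)\in I_{v_i}\times I_{v_{i+1}}$. By requirement 1, these rectangles are disjoint.

The total is at most $(6+4\beta B)/\ell\le90\,n\max\{1,\beta B\}\le L$. ∎

### 4.2. An Explicit Poisson Equation.

Write $P\Psi(u)=\int\Psi(x)P(u,dx)$, and let
$$\Psi=T\sum_{j=1}^{m+1}\gamma^{m+1-j}a_j .$$

**Lemma 5 (Transmitted Signal).** *For the kernel (10),*
$$\Psi-P\Psi=a_{m+1}-T\gamma^m\Big(\int a_1w\Big)\psi. \tag{11}$$
*If $w=b_1/4$, there is a number $\zeta\ge1/8$, independent of $\psi$, such that*
$$\int a_{m+1}\,dp=\zeta\gamma^m\int\psi\,dU_0. \tag{12}$$

*Proof.* By (9), $Pa_j=\sum_iM_{ij}a_i+\psi\int a_jw$, and $\int a_jw=0$ for $j>1$. Since $\alpha\gamma+\beta=\gamma$, the coefficient of $a_i$ in $\Psi-P\Psi$ vanishes for $i\le m$. The coefficient of $a_{m+1}$ is $T-(T-1)=1$. This proves (11).

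Every row is supported on the union of the sets $\{0\},I_0,\dots,I_{n+1}$. From a point in one of these sets, the probability of entering each set depends neither on the point nor on $\psi$. The stationary masses of the sets therefore solve a finite system of balance equations that does not involve $\psi$. This system has a unique probability solution because $P(u,\cdot)\ge\nu/T$.

Hence the stationary mass $\pi_0$ of $I_0$ is independent of $\psi$, and $\pi_0\ge1/(2T)$. Every row is uniform on $I_0$, so $\int\psi\,dp=\pi_0\int\psi\,dU_0$. Integrating (11) against $dp$ gives (12) with $\zeta=T\pi_0/4$. ∎

### 4.3. Proof of Theorem 2.

The function $a_{m+1}$ has total variation $4$ and vanishes at $0$ and $1$. Thus any output $\hat p$ satisfies
$$\Big|-\int a_{m+1}'\,\hat p\,dx-\int a_{m+1}\,dp\Big|\le4\|\hat p-p\|_\infty. \tag{13}$$

For (i) and (ii), take $w=b_1/4$ and divide $I_0$ into $2N$ equal cells. Let $\psi_i$ be the symmetric tent of height $\eta$ on cell $i$. Its slope is $4N\eta/\ell\le4k_1/\ell$, and $\int\psi_i\,dU_0=\eta/(4N)$. Every sum of distinct tents with arbitrary signs is an admissible $\psi$. The row at $u$ depends on $\psi$ only through $\psi(u)$.

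(*Deterministic methods.*) Run the method with $\psi=0$. Choose $N$ cells whose interiors contain no query, and let $\psi^*$ be the sum of their tents. The method returns the same output for $\psi^*$ and for $-\psi^*$. By (12), the two values of $\int a_{m+1}\,dp$ differ by at least $\gamma^m\eta/16$. By (13), one of the two errors is at least $\gamma^m\eta/128$.

(*Randomized methods.*) Let $\psi=\sum_i\varepsilon_i\psi_i$ with independent uniform signs. Condition on the method's internal randomness and on all its queries and answers. The signs of the cells with no interior query, of which there are at least $N$, remain independent and uniform. Let $S$ be their sum.

By symmetry, $\mathbb E|S-y|\ge\mathbb E|S|$ for every real $y$. Since $\mathbb ES^4\le3(\mathbb ES^2)^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{N/3}$. By (12) and (13), the average error is at least
$$\frac14\cdot\frac{\gamma^m}8\cdot\frac\eta{4N}\sqrt{\frac N3}\ \ge\ \frac{\gamma^m\eta}{256\sqrt N}.$$
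Some choice of signs has at least this expected error.

(*A fixed kernel.*) Take $\psi=\chi_0$ and $w=a_1'/(16k_1)$. Then $\int a_1w=0$ and $\int a_1'w=2k_1/\ell$. By (11), $\Psi-P\Psi=a_{m+1}$, so $\int a_{m+1}\,dp=0$.

Let $X$ have distribution $\mathcal Lp^{(N)}$, with density $f_N$ on $(0,1]$. Rounding $X$ up to the grid gives the distribution $p^{(N)}$. Therefore
$$\int a_{m+1}\,dp^{(N)}=\mathbb E\big[\Psi(h\lceil X/h\rceil)-\Psi(X)\big]=\frac h2\int\Psi'f_N+O(h^2).$$
For the last equality, note that $\Psi'$ and $f_N$ are step functions, bounded uniformly in $N$, whose breakpoints lie in a fixed finite set. The formula is exact on a grid cell without a breakpoint, and each of the boundedly many other cells contributes $O(h^2)$.

By (9) and the orthogonality of waves, only the term $\psi w$ of (10) contributes to $\int\Psi'f_N$. Thus
$$\int\Psi'f_N=T\gamma^m\,\frac{2B^m}\ell\int\chi_0\,dp^{(N)}.$$
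Since $\mathbb P(X\in I_0)\ge1/(2T)$, the last integral is at least $(1-h/\ell)/(2T)$. Now (13) gives
$$\liminf_{N\to\infty}N\|p^{(N)}-p\|_\infty\ge\frac{(\gamma B)^m}{8\ell}\ge(\gamma B)^m .\qquad∎$$

**Remark 1 (the hypotheses of [14] hold).** Each kernel (10) is a finite sum of products of Lipschitz functions of $x$ and of $u$. This gives Conditions 1 and 2 of [14], and their Condition 4 on dyadic grids. Their Condition 3 follows from $P(u,\{0\})\ge1/(2T)$ by Theorem A.2. Their Assumption 1 holds because $\kappa$ is Lipschitz and $p$ has positive density on $I_0$. Our proofs also show that the errors already appear in one performance measure, $\int a_{m+1}\,dp$.

## 5. Limits of Deterministic Methods.

### 5.1. The Number of States.

**Theorem 3 (Number of States).** *Let $L\ge400$, $T\ge2$ and $0<\epsilon\le10^{-4}$. Put*
$$t=\lceil T\log(1/\epsilon)\rceil,\qquad W=\frac1\epsilon\binom{L+t}{L}.$$
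*Then $e_N^{\rm det}>\epsilon$ whenever $N\le W^c$, and $e_N^{\rm FA}\le\epsilon$ whenever $N\ge W^C$.*

The lower bound uses *straight ladders*. These have $n=m$, $v_j=j$, $\beta\le1/2$ and $\alpha=1-1/T-\beta$. Requirements 1 and 2 then hold, and $\gamma=(1+1/(\beta T))^{-1}$.

*Proof.* (*Upper bound.*) Apply (2) and Theorem 1(i) with $2t$ in place of $t$. We have $2^{-\lfloor2t/T\rfloor}\le2\epsilon^{\log4}\le\epsilon/2$ and $\binom{L+2t}{L}\le\binom{L+t}{L}^2$. Hence
$$e_N^{\rm FA}\le\frac\epsilon2+\binom{L+t}{L}^{134}\Big(\frac{2L}N\Big)^{1/4},$$
which is at most $\epsilon$ for $N\ge W^{537}$.

(*Lower bound.*) Note that $t\ge19$. Put
$$m=\min\{\lfloor L/400\rfloor,\lfloor t/8\rfloor\},\qquad x=\frac L{400m}\ge1,\qquad y=\frac t{8m}\ge1 .$$
Take the straight ladder with $\beta=1/(2y)$ and $B=4\lfloor2xy\rfloor$. Requirement 3 holds because $100m\le L$ and $100m\beta B\le400mx=L$. Moreover,
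$$\gamma^m\ge e^{-m/(\beta T)}=e^{-t/(4T)}\ge\epsilon^{1/3}>128\,\epsilon .$$
By Theorem 2(i), $e_N^{\rm det}>\epsilon$ for $N\le B^m$.

Next, $B\ge4xy\ge2(x+y)\ge(L+t)/(200m)$. The number $q=\min\{L,t\}$ satisfies $m\le q\le800m$. Since $200e\le4^5\le B^5$,
$$\binom{L+t}{L}\le\Big(\frac{e(L+t)}q\Big)^q\le(200eB)^{800m}\le B^{4800m}.$$
Thus $e_N^{\rm det}>\epsilon$ for $N\le\binom{L+t}{L}^{1/4800}$.

Finally, the straight ladder with $m=1$, $\beta=1/2$ and $B=4$ gives $e_N^{\rm det}\ge\min\{1,4/N\}/256$. This exceeds $\epsilon$ for $N\le\epsilon^{-1/2}$. The larger of the two thresholds is at least $W^{1/4802}$. ∎

### 5.2. The Constant in Near-Optimality.

Write $\Phi_s=L^{2s}+L\log T$.

**Theorem 4 (Best Constants).** *For each $s\in(0,1]$ there is $L_s$ such that the following holds for all $L\ge L_s$ and $T\ge2$.*

*(i) If $s\ne1/2$, then*
$$e^{c_s\Phi_s}\le\sup_NN^se_N^{\rm det}\le\sup_NN^se_N^{\rm FA}\le e^{C_s\Phi_s}.$$
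*For $s=1/2$, the same holds with the upper bound replaced by $e^{CL\log(LT)}$.*

*(ii) For $s=1$, the lower bound persists in the limit: $\liminf_NNe_N^{\rm det}\ge e^{c\Phi_1}$. Moreover, a fixed kernel of the form (10) satisfies*
$$\liminf_{N\to\infty}N\|p^{(N)}-p\|_\infty\ge e^{c(L^2+L\log T)}.$$

Placing equal masses at the quantiles of levels $(i-\frac12)/N$ approximates any $p$ to within $1/(2N)$. By part (ii) and Remark 1, the multiplier in [14, Theorem 4] can therefore be as large as $e^{cL^2}$, even when $T=2$.

The proof uses the following choice of ladders.

**Lemma 6 (Ladders with Large Gain).** *For $s\in(0,1]$ and all sufficiently large $L$, depending only on $s$, some ladder for $(L,T)$ has $(\gamma B^s)^m\ge e^{c_s\Phi_s}$.*

*Proof.* We give one ladder for each term of $\Phi_s$ and take the better of the two.

(*The term $L\log T$.*) Fix a positive integer $q$ with $(4q)^s\ge2$. Take the straight ladder with $\beta=1/T$, $B=4qT$ and $m=\lfloor L/(400q)\rfloor$. Requirement 3 holds, $\gamma=1/2$, and $(\gamma B^s)^m\ge T^{sm}$.

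(*The term $L^{2s}$.*) Put $B=4\lfloor L/200\rfloor$, $n=\lfloor B^s/4\rfloor$ and $m=n^2$. The complete directed graph on $\{1,\dots,n\}$, with loops, has an Euler circuit. Let $v_1,\dots,v_m$ be the starting vertices of its successive edges. This is a de Bruijn word of order two. It satisfies requirement 1, and $d=n$.

Take $\alpha=0$ and $\beta=1/(2n)$. Then $d\beta=1/2\le1-1/T$, and $100n\max\{1,\beta B\}=50B\le L$. Finally $\gamma B^s\ge2$, so $(\gamma B^s)^m\ge2^{n^2}\ge e^{c_sL^{2s}}$. ∎

*Proof of Theorem 4.* The upper bounds follow from (2), Theorem 1(ii) and the estimates of $G_s$ in Subsection 2.3. At $N=B^m$, Theorem 2(i) gives $N^se_N^{\rm det}\ge(\gamma B^s)^m/128$. Lemma 6 then gives the lower bound in (i), with the factor $128$ absorbed by enlarging $L_s$.

For $s=1$, Theorem 2(i) gives the same inequality for every $N\ge B^m$. Together with Theorem 2(iii), this proves (ii). ∎

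**Remark 2 (when the constant is polynomial).** Suppose in addition that the rows are $L'$-Lipschitz in $u$ in total variation distance. A bounded mixed derivative of $\kappa$, the sufficient condition used for the queuing example in [14], implies this. The standard perturbation argument then applies. The law $\mathcal Lp^{(N)}$ moves by at most $L'h$ in total variation under one transition, so it lies within $2TL'h$ of $p$. Hence $\|p^{(N)}-p\|_\infty\le(L+2TL')h$. Our lower bounds are thus consistent with the good numerical results of [14].

## 6. Comparison with Monte Carlo Methods.

Let $\epsilon$ and $t$ be as in Theorem 3. Simulate $\lceil C\epsilon^{-2}\rceil$ independent copies of the MC for $2t$ steps, and return the empirical distribution of their final states. By Theorem A.3, the expected error is at most $\epsilon$. This uses $O(T\epsilon^{-2}\log(1/\epsilon))$ rows, whatever the value of $L$. For $L=T$ and $\epsilon=10^{-4}$, simulation therefore reads $O(T)$ rows, while deterministic methods need $2^{\Theta(T)}$.

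The next theorem shows that independence of $L$ is lost as soon as the Monte Carlo exponent is improved.

**Theorem 5 (Best Randomized Constants).** *Let $s\in(0,1)$ with $s\ne1/2$. There is $L_s$ such that for all $L\ge L_s$ and $T\ge2$,*
$$e^{c_s\Phi_s}\le\sup_NN^{1/2+s}e_N^{\rm ran}\le e^{C_s\Phi_s}.$$
*The lower bound also holds for $s=1/2$ and $s=1$.*

*Proof.* The lower bound follows from Lemma 6 and Theorem 2(ii) at $N=B^m$.

For the upper bound, fix $J\ge2$ and use the strata $S_0=\{0\}$ and $S_i=((i-1)/J,i/J]$, $1\le i\le J$. Let $\hat p_0$ be the unit mass at $0$. Given $\hat p_j$, let $\pi_i$ be its mass on $S_i$. For each stratum of positive mass, independently draw $X_i$ from $\hat p_j$ conditioned on $S_i$. Set
$$\hat p_{j+1}=\sum_i\pi_i\,\kappa(\cdot,X_i),\qquad\xi_{j+1}=\hat p_{j+1}-\mathcal L\hat p_j .$$

Every $\hat p_j$ has density at most $L$ on $(0,1]$, so $\sum_{i\ge1}\pi_i^2\le L/J$. Given the past, $\xi=\xi_{j+1}$ is a sum of independent centered terms, and the term for $S_0$ is zero. At a fixed $x$, term $i$ ranges over an interval of length at most $\pi_iL/J$. Also, each row density has squared $L^2$ norm at most $L$. Hence
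$$\mathbb E\|\xi\|_{L^2}^2\le L^3J^{-3},\qquad\mathbb E\|\xi\|_{(0)}^2\le L^2J^{-1}.$$
By (3) and Hölder's inequality, $\mathbb E\|\xi\|_{(s)}\le L^{3/2}J^{-1/2-s}$. The function $\xi$ is $L$-Lipschitz, so Hoeffding's inequality at the points $i/J^2$ and a union bound give
$$\mathbb E\|\xi\|_\infty\le CL^{3/2}J^{-3/2}\sqrt{\log J}.$$

After $\tau$ steps, $\hat p_\tau-p=\mathcal K^\tau(\hat p_0-p)+\sum_{j<\tau}\mathcal K^j\xi_{\tau-j}$. Applying (1) to the terms with $j\ge1$, we obtain
$$\mathbb E\|\hat p_\tau-p\|_\infty\le2^{-\lfloor\tau/T\rfloor}+CL^{5/2}\,\Sigma_s\,J^{-1/2-s}\sqrt{\log J}.$$

Take $\tau=T\lceil2\log_2N\rceil$. If $N\ge4\tau$, take $J=\lfloor N/\tau\rfloor-1\ge N/(2\tau)$, so that at most $N$ rows are read. If $N<4\tau$, use the trivial error bound $1\le(4\tau/N)^{1/2+s}$. In both cases, (6) shows that for every $s\in(0,1]$,
$$e_N^{\rm ran}\le\exp\big(C(G_s+L\log T)\big)\,(\log N)^2N^{-1/2-s}. \tag{14}$$

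To remove the logarithm when $s<1$, apply (14) at $s'=s+(1-s)/\log L$. Then $G_{s'}\le e^2G_s$ and $(\log N)^2N^{s-s'}\le(s'-s)^{-2}$. The last factor is absorbed in $e^{C_s\Phi_s}$. ∎

## 7. Conclusion.

Over Lipschitz kernels with a given mixing time, the uniform-grid method of Li and Mehrotra needs at most a fixed power of the number of rows that the best deterministic method needs. That number is a power of $\epsilon^{-1}\binom{L+t}{L}$, and for large $L$ the constant in the $1/N$ rate is $\exp\Theta(L^2+L\log T)$. The asymptotic advantage over MCMC can thus begin only after exponentially many states. A polynomial guarantee requires a further assumption, such as the one in Remark 2.

Our bounds match up to constant factors in the exponents, which we have not optimized. Two endpoint gaps remain. At $s=1/2$, the upper bound has $L\log(LT)$ in the exponent where the lower bound has $L\log T$. At the randomized rate $N^{-3/2}$, the upper bound (14) carries a factor $(\log N)^2$.

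## Appendix A. Cited Results.

**Theorem A.1 (Carleman's Inequality and Regularized Determinants; [4], [8, Section XI.6], [19, Chapter 9]).** Let $A$ be a Hilbert–Schmidt operator on a complex Hilbert space, with nonzero eigenvalues $\lambda_i$ counted with algebraic multiplicity. Then $\sum|\lambda_i|^2\le\|A\|_{\rm HS}^2$. The function $\det_2(I-A)=\prod_i(1-\lambda_i)e^{\lambda_i}$ is continuous in the Hilbert–Schmidt norm. It is nonzero exactly when $I-A$ is invertible, and in that case
$$|{\det}_2(I-A)|\,\|(I-A)^{-1}\|\le\exp\big(\tfrac12+\tfrac12\|A\|_{\rm HS}^2\big).$$

**Theorem A.2 (A Case of Theorem 5 and Lemma 9 in [14]).** If a kernel satisfies Conditions 1 and 2 of [14], and $\inf_uP(u,\{x_0\})>0$ for some $x_0$, then it satisfies Condition 3 of [14]. This result is used only in Remark 1.

**Theorem A.3 (Concentration Inequalities; [7], [9]).** If $\hat F$ is the empirical distribution function of $n$ independent draws from $F$, then $\mathbb E\|\hat F-F\|_\infty\le C/\sqrt n$. If $Y_i$ are independent centered variables with values in intervals of lengths $d_i$, then $\mathbb P(|\sum Y_i|\ge y)\le2\exp(-2y^2/\sum d_i^2)$ for $y>0$.
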